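\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\CC}{\mathbb C}
\newcommand{\cF}{\mathcal F}
\newcommand{\sU}{\mathsf U}
\newcommand{\sE}{\mathsf E}
\newcommand{\sZ}{\mathsf Z}
\newcommand{\ii}{\mathrm i}
\numberwithin{equation}{section}

\title{Interval-Constrained Brownian Laws: Sharp Lower Bounds for
Gaussian--Trigonometric Formulas and Algebraic Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Herbei and Somnath sample Brownian motion conditioned to stay in $[0,a]$ by truncating an image series when $\alpha_t=\pi^2t/(2a^2)$ is below $\pi$, and a sine series otherwise. We determine how much a different expansion could gain. A competitor is any sum of $N$ terms, each a polynomial of degree at most $N$ times the exponential of a complex quadratic, restricted to an interval. For extrapolation and large $N$, the least error is $\exp\{-\Theta(N^2(\kappa_t+\log N))\}$, where $\kappa_t=\max\{\alpha_t,\pi^2/\alpha_t\}$ and the constants depend only on the relative starting point. For a start on the boundary, the truncated series selected by their rule is optimal for all $t$, up to a factor depending only on $N$. For each fixed bridge, the least error is $\exp\{-\Theta(N^2\log N)\}$. We also treat samplers that need not evaluate a density. Suppose that a sampler uses only real constants, arithmetic, square roots, comparisons, and uniform, exponential or normal variates. For each fixed extrapolation or interpolation law, the least possible probability that such an exact sampler runs for more than $n$ steps is $\exp\{-e^{\Theta(n)}\}$.
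\end{abstract}

\section{Introduction}
\label{sec:intro}

The one-time laws of a Brownian motion or bridge confined to an interval have densities given by infinite series. They are usually sampled with Devroye's series method \cite{Dev81}, which settles each accept/reject decision from a finite partial sum and a remainder bound. Samplers for a motion started inside the interval appear in \cite{Dev10,HZ}. Herbei and Somnath \cite{HS} treat boundary starting points and bridges, and they propose a rule for choosing between the image series and the spectral series. With either series, a tolerance $\varepsilon$ is reached after about $\sqrt{\log(1/\varepsilon)}$ terms.

Their rule selects the better of two candidates, but there are many others. One could mix images with sinusoids, move the images, give each its own variance, attach polynomial corrections, or change the formula from one subinterval to the next. We give lower bounds that cover all of these at once, with no restriction on coefficients, centers, variances or frequencies, together with matching upper bounds. For fixed parameters, the number of terms can be reduced by a factor of order $\sqrt{\log\log(1/\varepsilon)}$ and by no more. For a start on the boundary and a fixed number of terms, the rule of \cite{HS} is within a constant factor of the best formula, uniformly in time. The same method determines the best running-time tail of an exact sampler built from algebraic operations.

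The difficulty is that Gaussians of different widths can cancel almost perfectly, as the equality of the two series itself shows. Ma, Wu and Yang \cite{MWY} prove lower bounds for finite Gaussian location mixtures through moment matrices, and they identify free locations and scales as an obstacle to that approach. Sign-change arguments for real Gaussians are used in \cite{SGA}; our competitors are also allowed to oscillate. We instead use the fact that every competitor solves a small linear differential equation with polynomial coefficients. This device comes from lower bounds for exact representations of polynomials as sums of powers \cite{KKPS,GKP}. The new ingredient is a quantitative bound on the distance from a theta series to \emph{every} solution of \emph{every} such equation, with a loss that does not depend on time.

For samplers, we combine this bound with Ben-Or's encoding of a computation by quadratic equations \cite{BenOr} and with the elimination argument of Lipshitz and Zeilberger \cite{Lip,Zei}. It is known qualitatively that integrals of this kind satisfy differential equations; see \cite{Oaku}. Our matching sampler uses the acceptance-complement method \cite{KP} with a randomized threshold, following Greaves \cite{Gre}; see also \cite{Dev26}. Those two recent papers construct bounded-time samplers for other laws, using a richer set of operations.

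Section~\ref{sec:prel} fixes notation and states the main estimate. Section~\ref{sec:main} gives the results for extrapolation, interpolation and algebraic samplers, followed by their consequences for the series method. Section~\ref{sec:concl} records what remains open. The longer proofs are collected in the Appendix.

\section{Preliminaries}
\label{sec:prel}

As in \cite{HS}, put $\alpha_t=\pi^2t/(2a^2)$ and $\beta_t=a^2/(2t)$. We also set
\[
\kappa_t=\max\{\alpha_t,4\beta_t\}=\max\{\alpha_t,\pi^2/\alpha_t\}\ge\pi .
\]
Our results are invariant under Brownian scaling, so \emph{we take $a=\pi$ from now on}. The subscript $t$ is dropped when no confusion can arise, and $c,C$ denote positive constants that may change from line to line.

The Jacobi identity \cite[Chapter 20]{NIST} reads
\[
\vartheta(y):=\sum_{n\in\ZZ}e^{-(y-2\pi n)^2/(2t)}
=\sqrt{\frac{t}{2\pi}}\sum_{n\in\ZZ}e^{-\alpha n^2+\ii ny}.
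\]
Let $f_{t,x}$ be the density at time $t$ of a Brownian motion started at $x$ and conditioned to stay in $[0,\pi]$ until time $t$. We call it an \emph{extrapolation density}. By \cite[Section 3.1]{HS}, it is proportional on $[0,\pi]$ to
\begin{equation}
\label{eq:gh}
g(y)=\frac{\vartheta(y-x)-\vartheta(y+x)}{\sqrt{2\pi t}}\quad(0<x<\pi),
\qquad h(y)=-t\,\vartheta'(y)\quad(x=0),
\end{equation}
and $f_{t,\pi}(y)=f_{t,0}(\pi-y)$. In all cases it is proportional to
\begin{equation}
\label{eq:gamma}
\gamma_{t,x}(y)=\sum_{n\ge1}s_n\,e^{-\alpha(n^2-1)}\sin ny,
\qquad s_n=\frac{\sin nx}{\sin x},
\end{equation}
where $s_n$ is defined by continuity at $x\in\{0,\pi\}$. We will use
\begin{equation}
\label{eq:sn}
|s_n|\le|n|,\qquad |s_n|+|s_{n+1}|\ge1 .
\end{equation}
The second inequality follows by expanding $\sin((n+1)x-nx)$. The confined bridge from $x$ to $z$ on $[0,T]$, with $x,z\in[0,\pi]$, has at time $t\in(0,T)$ a density proportional to $\gamma_{t,x}\gamma_{T-t,z}$ \cite[Proposition 1 and Section 3.2]{HS}. We call this an \emph{interpolation density}. These formulas extend each density to an entire function.

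Let $\cF_N$ be the class of functions
\begin{equation}
\label{eq:class}
F(y)=\sum_{l=1}^N P_l(y)\exp\{a_ly^2+b_ly\}\,\mathbf 1\{y\in I_l\},
\end{equation}
where $a_l,b_l\in\CC$, each $P_l$ is a complex polynomial of degree at most $N$, and each $I_l$ is an interval. One image counts as one term and one sinusoid as two. Every partial sum used in \cite{HS} has this form, and both of its proposal densities for $h$ belong to $\cF_2$.

We identify a function with the measure having it as density. For a finite complex measure $\mu$ and an interval $J$, put $\|\mu\|_J=\sup_I|\mu(I)|$, the supremum being over intervals $I\subset J$. We write $\|\mu\|=\|\mu\|_{[0,\pi]}$, and study
\[
E_N(f)=\inf_{F\in\cF_N}\|f-F\| .
\]
This Kolmogorov-type norm is at most the $L^1$ norm. Since our upper bounds are proved in $L^1$, the results hold for both norms.

For integers $0\le\rho\le k$, we say that $\mu$ has \emph{type $(\rho,k)$} on an open interval $J$ if $L\mu=0$ on $J$, in the sense of distributions, for some nonzero operator
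\[
L=\sum_{i+j\le k,\ j\le\rho}c_{ij}\,y^i\partial^j,\qquad c_{ij}\in\CC .
\]
The type is preserved by a real affine change of variable. It is also preserved by multiplication by $e^{Q}$ with $Q$ quadratic, which replaces $\partial$ by $\partial-Q'$. For a polynomial or an operator, $|\cdot|_1$ denotes the sum of the moduli of its coefficients.

\begin{lemma}
\label{lem:type}
Let $F\in\cF_N$, let $0\le j\le N$, and put $k_j=\lceil4N^2/(j+1)\rceil$. Every bounded open interval $J_0$ contains an open interval $J$ of length at least $|J_0|/(2k_j)$ on which $F$ has type $(N+j,k_j)$.
\end{lemma}

\begin{proof}
Write $\rho=N+j$ and $k=k_j$, so that $\rho\le2N\le k$. Choose $J$ of length at least $|J_0|/(2N+1)$ containing no endpoint of any $I_l$. The operator $L$ has $(\rho+1)(k+1)-\rho(\rho+1)/2$ coefficients. On $J$ it maps each term of \eqref{eq:class} to the same exponential times a polynomial of degree at most $N+k$. Annihilating all the terms therefore imposes at most $N(N+k+1)$ linear conditions. The unknowns outnumber the conditions by at least
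\[
(j+1)(k+1)-\rho(\rho+1)/2-N^2>4N^2-N(2N+1)-N^2\ge0 .\qedhere
\]
\end{proof}

The next result is the source of all our lower bounds. Its constant does not depend on $\kappa$.

\begin{proposition}
\label{prop:key}
Fix $K\ge4$, $\omega\in(0,1)$ and $\lambda\in\{1,\ii\}$. Let $\kappa\ge1$ and
\[
\Phi(u)=\sum_{\nu\in\ZZ\cup(\ZZ+\omega)}A_\nu(u)e^{\lambda\nu u},
\]
where the $A_\nu$ are polynomials of degree at most one with $|A_\nu|_1\le e^{\kappa(K-\nu^2/K)}$. Let $\mu$ have type $(\rho,k)$, with $k\ge2$, on an open interval $J\subset[-K,K]$ of length at least $1/(Kk)$. Normalize its operator by $|L|_1=1$. Let $b\ge e^{-K\kappa k^2}$, and assume one of the following:
\begin{enumerate}
\item[(i)] $|e^{-\lambda\nu u}L(A_\nu e^{\lambda\nu u})|_1\ge b$ for some $\nu$;
\item[(ii)] for $\rho+1$ distinct integers $n$, the polynomial $A_n$ is a constant of modulus at least $b$.
\end{enumerate}
Then $\|\Phi-\mu\|_J\ge b\exp\{-Ck^2\log k\}$, where $C$ depends only on $K$ and $\omega$.
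\end{proposition}

\begin{proof}
See Appendix~\ref{app:key}.
\end{proof}

When only integer frequencies occur, we take $\omega=1/2$. If the parameters of the law are fixed, the estimate has a simpler form.

\begin{proposition}
\label{prop:fixed}
For every extrapolation or interpolation density $f$ there is a constant $C$ with the following property. If $k\ge2$ and $\mu$ has type $(k,k)$ on an open interval $J\subset(0,1)$ of length at least $1/(2k)$, then $\|f-\mu\|_J\ge\exp\{-Ck^2\log k\}$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:fixed}.
\end{proof}

\section{Extrapolation and Interpolation under Survival: Optimal Errors and Costs}
\label{sec:main}

\subsection{Extrapolation under survival}

We begin with an arbitrary starting point. The first theorem identifies the order of $\log E_N$ jointly in $N$ and $t$.

\begin{theorem}
\label{thm:extrap}
For each $x\in[0,\pi]$ there are positive constants $c,C,N_0$, depending only on $x$, such that for all $t>0$ and $N\ge N_0$,
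\[
\exp\{-CN^2(\kappa_t+\log N)\}\le E_N(f_{t,x})\le\exp\{-cN^2(\kappa_t+\log N)\}.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:extrap}.
\end{proof}

The term $N^2\kappa_t$ in the upper bound comes from the rule of \cite{HS}: truncate the image series if $\alpha_t<\pi$ and the spectral series otherwise. The term $N^2\log N$ comes from using the roughly $N^2$ coefficients of the polynomials $P_l$.

For a start on the boundary we can be more precise. Let $F_{N,t}\in\cF_N$ be the following partial sum of $f_{t,0}$. If $\alpha_t<\pi$, keep the first $N$ images in the order $n=0,1,-1,2,-2,\dots$. If $\alpha_t\ge\pi$, keep the first $\lfloor N/2\rfloor$ sinusoids. Put
\[
\varepsilon_N(t)=
\begin{cases}
\exp\{-\beta_tN^2\},&\alpha_t<\pi,\\[2pt]
\exp\{-\alpha_t[(\lfloor N/2\rfloor+1)^2-1]\},&\alpha_t\ge\pi .
\end{cases}
\]

\begin{theorem}
\label{thm:sharp}
\begin{enumerate}
\item[(a)] For every $N\ge1$ there is $c_N>0$ such that, for all $t>0$,
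\[
c_N\,\varepsilon_N(t)\le E_N(f_{t,0})\le\int_0^\pi|f_{t,0}-F_{N,t}|\le CN\varepsilon_N(t),
\]
where $C$ is an absolute constant.
\item[(b)] If $N\to\infty$ and $t$ varies so that $\kappa_t/\log N\to\infty$, then
\[
-\log E_N(f_{t,0})\sim-\log\int_0^\pi|f_{t,0}-F_{N,t}|\sim\tfrac14\kappa_tN^2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

The remainder bounds for $h$ in \cite{HS} contain the factor $e^{-\beta_t(2m+1)^2}$ after $2m+1$ images, and the factor $e^{-\alpha_t(m+1)^2}$ after $m$ sinusoids. By part (a), in the corresponding regime neither factor can be improved by any formula \eqref{eq:class} with the same number of terms.

\subsection{Interpolation under survival}

An interpolation density is a product of two series, and a competitor is free to approximate the product directly. For fixed parameters, the answer has the same order as for a single factor.

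\begin{theorem}
\label{thm:interp}
Fix $0<t<T$ and $x,z\in[0,\pi]$, and let $f$ be the interpolation density. There are positive constants $c,C,N_0$, depending on these parameters, such that for $N\ge N_0$,
\[
\exp\{-CN^2\log N\}\le E_N(f)\le\exp\{-cN^2\log N\}.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:extrap}.
\end{proof}

\subsection{Algebraic samplers}

A sampler need not approximate the density at all, so we next bound its cost directly. An \emph{algebraic sampler} is a computation tree, possibly infinite, in which each step does one of the following:
\begin{itemize}
\item stores a real constant;
\item draws an independent standard uniform, exponential or normal variate;
\item applies $+$, $-$, $\times$, $/$ or $\sqrt{\ \cdot\ }$ to stored values;
\item branches according to whether a stored value is positive;
\item outputs a stored value and stops.
\end{itemize}
Undefined operations must have probability zero. The tree and its constants may depend on the target law in any way, so normalizing constants and tables are free. Let $Y$ be the output and $\tau$ the number of steps.

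\begin{theorem}
\label{thm:alg}
Fix an extrapolation or interpolation density $f$. There are positive constants $c,C,n_0$, depending on $f$, for which the following hold.
\begin{enumerate}
\item[(a)] Every algebraic sampler satisfies, for all $n\ge1$,
\[
\big\|f-\PP(Y\in\cdot\,,\ \tau\le n)\big\|\ge\exp\{-e^{Cn}\}.
\]
In particular, if $Y$ has density $f$, then $\PP(\tau>n)\ge\exp\{-e^{Cn}\}$.
\item[(b)] There is an algebraic sampler, given by a finite program with finitely many constants, for which $Y$ has density $f$ and $\PP(\tau>n)\le\exp\{-e^{cn}\}$ for all $n\ge n_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:alg}.
\end{proof}

The sampler in part (b) is Algorithm~\ref{alg:ac}. We write $f=qr$, where $q$ is a scaled beta density. The appendix constructs an unbiased estimator $\hat r(y)$ of $r(y)$ with values in a fixed interval $[2c_0,C_0]\subset(0,\infty)$. The integer $l$ is chosen so large that $p=1-c_0^{1/l}$ satisfies $p(C_0-c_0)\le1-c_0$.

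\begin{algorithm}[ht]
\caption{Exact simulation with a doubly exponential running-time tail.}
\label{alg:ac}
\begin{algorithmic}[1]
\FOR{$i=1,\dots,l$}
\STATE Draw $Y\sim q$, an estimate $\hat r(Y)$, and a uniform variate $\sU$.
\STATE If $(1-c_0)\,\sU\le p\,(\hat r(Y)-c_0)$, output $Y$ and stop.
\ENDFOR
\STATE Output a fresh draw from $q$.
\end{algorithmic}
\end{algorithm}

\subsection{Some computational remarks}

The quantity $E_N(f)$ limits both components of the series method, the proposal and the comparison.

\begin{corollary}
Let $f$ and $q$ be probability densities on $[0,\pi]$ with $f\le Mq$.
\begin{enumerate}
\item[(i)] If $q\in\cF_N$, the rejection probability $1-1/M$ is at least $E_N(f)$.
\item[(ii)] If $0\le F\le f\le F^*$ and $F\in\cF_N$, then the bounds $F$ and $F^*$ leave a trial undecided with probability at least $E_N(f)/M$.
\end{enumerate}
\end{corollary}

\begin{proof}
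Write $q=f/M+(1-1/M)q_1$ with $q_1$ a probability density. Then $\|q-f\|=(1-1/M)\|q_1-f\|\le1-1/M$. For (ii), the trial is undecided whenever $F(Y)<\sU Mq(Y)\le f(Y)$. This event has probability $M^{-1}\int(f-F)$.
\end{proof}

Now fix the parameters and let a tolerance $\varepsilon$ tend to zero. The truncations in \cite{HS} use on the order of $\sqrt{\log(1/\varepsilon)}$ terms. By Theorems~\ref{thm:extrap} and~\ref{thm:interp}, the least $N$ with $E_N(f)\le\varepsilon$ has order
\[
\sqrt{\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}}\ .
\]
By Theorem~\ref{thm:alg}, an algebraic sampler with error at most $\varepsilon$ needs on the order of $\log\log(1/\varepsilon)$ steps in the worst case, and stopping Algorithm~\ref{alg:ac} early attains this order. The two constructions that improve on the classical truncations are there to show that the lower bounds are sharp. We do not claim that they are faster in floating-point arithmetic.

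\section{Conclusion}
\label{sec:concl}

The image and spectral series, with the switch at $\alpha_t=\pi$, leave little room for improvement within the class \eqref{eq:class}. For extrapolation they attain the optimal exponent up to a constant whenever $\log N=O(\kappa_t)$. From the boundary, and for a fixed number of terms, they attain the optimal error itself up to a factor independent of time.

Three questions remain. First, our lower bounds also apply when the degrees of the $P_l$ are bounded, but we do not know whether the term $N^2\log N$ is attainable in that smaller class. Second, the constants in Theorems~\ref{thm:interp} and~\ref{thm:alg} are not uniform in the parameters. Third, Theorem~\ref{thm:alg} says nothing about models in which the integer part, the exponential or the sine of a random number costs one step. Theorems~\ref{thm:extrap}--\ref{thm:interp} do not depend on a model of computation.

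\appendix

\section{Proof of Proposition \ref{prop:key}}
\label{app:key}

Constants in this section depend only on $K$ and $\omega$. We use the following consequence of Lagrange's formula twice. If $\deg P\le d$, and the points $z_0,\dots,z_d$ have modulus at most $R$ and mutual distances at least one, then
\begin{equation}
\label{eq:lagrange}
|P|_1\le(1+R)^d\sum_{l=0}^d|P(z_l)| .
\end{equation}
Define the polynomials
\[
Q_\nu=e^{-\lambda\nu u}L(A_\nu e^{\lambda\nu u})=\sum_{i,j}c_{ij}u^i(\partial+\lambda\nu)^jA_\nu .
\]
They satisfy $\deg Q_\nu\le k+1$ and $|Q_\nu|_1\le(1+|\nu|)^k|A_\nu|_1$. Put $\eta=\max_\nu|Q_\nu|_1$ and $\epsilon=\|\Phi-\mu\|_J$.

We first reduce (ii) to (i). Comparing the upper and lower bounds on $|A_n|$ shows that the integers in (ii) satisfy $|n|\le2Kk$. For these integers, $|Q_n|_1=|A_n|\sum_i|P_i(n)|$, where $P_i(z)=\sum_jc_{ij}(\lambda z)^j$ has degree at most $\rho$. Applying \eqref{eq:lagrange} to each $P_i$ and summing gives
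\[
1=|L|_1\le(1+2Kk)^k(k+1)\,\eta/b .
\]
Hence (i) holds with $b$ replaced by $b/[(k+1)(1+2Kk)^k]$ and $K$ replaced by $4K$. It remains to prove that $\eta\ge e^{-K\kappa k^2}$ implies $\epsilon\ge\eta e^{-Ck^2\log k}$.

\medskip\noindent\emph{Step 1: growth.}
For $|\nu|\ge4Kk$, using $\kappa\ge1$, we have
\[
|Q_\nu|_1/\eta\le\exp\{k|\nu|+\kappa(2Kk^2-\nu^2/K)\}
\le\exp\Big\{\frac{\nu^2}{4K}-\frac{7\nu^2}{8K}\Big\}\le e^{-\nu^2/(2K)} .
\]
Thus $\eta=|Q_{\nu_0}|_1$ for some $|\nu_0|<4Kk$, and $|Q_\nu|_1\le\eta\exp\{8Kk^2-\nu^2/(2K)\}$ for every $\nu$. Summing over $\nu$ gives $|L\Phi(u)|\le\eta e^{C(k^2+|u|^2)}$ on $\CC$.

Let $\delta=1/(20Kk)$, and let $\psi$ be the density of a sum of $k+3$ independent variables uniform on $[-\delta/(k+3),\delta/(k+3)]$. Then $\psi\in C^{k+1}$ is supported in $[-\delta,\delta]$, and $\int|\psi^{(j)}|\le((k+3)/\delta)^j$ for $j\le k+1$. The entire function $G=(L\Phi)*\psi$ satisfies
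\begin{equation}
\label{eq:growth}
|G(u)|\le\eta\,e^{C(k^2+|u|^2)},\qquad u\in\CC .
\end{equation}
Moreover, $G=\sum_\nu\widetilde Q_\nu e^{\lambda\nu u}$, where $\widetilde Q_\nu(u)=\int Q_\nu(u-s)e^{-\lambda\nu s}\psi(s)\,ds$. We have
\begin{equation}
\label{eq:perturb}
|\widetilde Q_{\nu_0}-Q_{\nu_0}|_1\le\big((1+\delta)^{k+1}e^{4Kk\delta}-1\big)\eta\le(e^{1/4}-1)\eta\le\eta/2 .
\end{equation}

\medskip\noindent\emph{Step 2: $G$ is small on a short interval.}
Let $u_0$ be the center of $J$, and put $\ell=1/(4Kk)$ and $J'=[u_0-\ell,u_0+\ell]$. For $u\in J'$, the function
\[
\phi(s)=\sum_{i,j}c_{ij}(-\partial_s)^j\big(s^i\psi(u-s)\big)
\]
is $C^1$ with compact support in $J$, and $\int|\phi'|\le e^{Ck\log k}$. Since $L\mu=0$ on $J$, we have $\int\phi\,d\mu=0$, and so $G(u)=\int\phi\,d(\Phi-\mu)$. One integration by parts gives
\begin{equation}
\label{eq:small}
\max_{J'}|G|\le e^{Ck\log k}\epsilon .
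\end{equation}

\medskip\noindent\emph{Step 3: $G$ is not small on a disc of radius $O(k)$.}
Write $H=e^{-\lambda\nu_0u}G=H_0+H_1$, where $H_0$ collects the terms with $\nu-\nu_0\in\ZZ$. Let $S$ be translation by $p=2\pi\ii/\lambda$. Then
\[
(S-1)^{k+2}H_0=0,\qquad(S-\zeta)^{k+2}H_1=0,
\]
where $\zeta\ne1$ is one of the numbers $e^{\pm2\pi\ii\omega}$. Consider
\[
\Pi(X)=(1-\zeta)^{-(2k+3)}\sum_{j=k+2}^{2k+3}\binom{2k+3}{j}(X-\zeta)^j(1-X)^{2k+3-j}.
\]
This polynomial is divisible by $(X-\zeta)^{k+2}$. By the binomial theorem, $1-\Pi$ is divisible by $(X-1)^{k+2}$. Therefore $H_0=\Pi(S)H$. Also $|\Pi|_1\le(4/|1-\zeta|)^{2k+3}$.

Now write $H_0(u)=\sum_{i=0}^{k+1}u^i\Psi_i(u)$, where $\Psi_i$ has period $p$ and its mean over the segment $[0,p]$ is the $i$th coefficient of $\widetilde Q_{\nu_0}$. For $u$ on this segment, the polynomial $z\mapsto\sum_iz^i\Psi_i(u)$ takes the value $H_0(u+lp)$ at $z=u+lp$. Apply \eqref{eq:lagrange} at these points, for $l=0,\dots,k+1$. With $R=2\pi(3k+5)$, and using \eqref{eq:perturb}, we obtain
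\begin{equation}
\label{eq:large}
\frac\eta2\le\max_{[0,p]}\sum_i|\Psi_i|
\le e^{Ck\log k}\max_{|u|\le R}|H|\le e^{Ck^2}\max_{|u|\le R}|G| .
\end{equation}

\medskip\noindent\emph{Step 4: comparison.}
For $\varrho\ge1$, let
\[
m(\varrho)=\eta^{-1}\max_{|w|=\varrho}\big|G\big(u_0+\tfrac\ell2(w+w^{-1})\big)\big| .
\]
The maximum is over $J'$ when $\varrho=1$, and over an ellipse when $\varrho>1$. Take $\varrho=1+2(R+K)/\ell\le Ck^2$. Its ellipse encloses the disc $|u|\le R$, and the ellipse for $2\varrho$ lies in a disc $|u|\le Ck$. By \eqref{eq:growth}, \eqref{eq:small}, \eqref{eq:large} and the maximum principle,
\[
m(1)\le e^{Ck\log k}\epsilon/\eta,\qquad m(\varrho)\ge e^{-Ck^2},\qquad m(2\varrho)\le e^{Ck^2}.
\]
Hadamard's three-circles theorem gives $m(\varrho)\le m(1)^\theta m(2\varrho)^{1-\theta}$ with $\theta=\log2/\log(2\varrho)\ge c/\log k$. It follows that $\epsilon/\eta\ge e^{-Ck^2\log k}$. \qed

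\section{Proof of Proposition \ref{prop:fixed}}
\label{app:fixed}

Write $f=\sum_{n\in\ZZ}A_ne^{\ii ny}$. By \eqref{eq:gamma} and \eqref{eq:sn}, and by convolving the coefficients in the case of a bridge, $|A_n|\le Ce^{-cn^2}$. We show that, for every $k\ge2$, at least $k+1$ integers satisfy $|A_n|\ge e^{-Ck^2}$. The result then follows from Proposition~\ref{prop:key}(ii), with $\kappa=1$, $\lambda=\ii$ and $K$ depending on $f$.

For extrapolation, the claim is immediate from \eqref{eq:sn}. For interpolation, $f$ is a constant multiple of $\Gamma\Gamma^*$. Here
\[
\Gamma(y)=\sum_{n\in\ZZ}s_ne^{-\alpha n^2+\ii ny},
\]
and $\Gamma^*$ is defined in the same way from $z$ and $\alpha^*=\alpha_{T-t}$.

Given $v>0$, write $v/(2\alpha)=m+\xi$ with $m\in\ZZ$ and $\xi\in[0,1]$. Put $b_j=s_{m+j}/(|s_m|+|s_{m+1}|)$. Completing the square gives
\[
\Gamma(y-\ii v)=We^{\ii my}\sum_{j\in\ZZ}b_je^{-\alpha(j-\xi)^2+\ii jy},
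\qquad W=(|s_m|+|s_{m+1}|)e^{v^2/(4\alpha)}\ge1 .
\]
The recurrence $s_{n+1}+s_{n-1}=2s_n\cos x$ yields $b_j=b_1s_j-b_0s_{j-1}$. The last sum therefore depends continuously, in $C[0,2\pi]$, on the point $(\xi,b_0,b_1)$. This point ranges over the compact set $0\le\xi\le1$, $|b_0|+|b_1|=1$, and each such sum is a nonzero entire function. The same holds for $\Gamma^*$.

The products of two such sums form a compact subset of $C[0,2\pi]$ that does not contain zero. Hence there are $j_0$ and $c>0$ such that every product has a Fourier coefficient of modulus at least $c$ with index in $[-j_0,j_0]$. The Fourier coefficients of $f(y-\ii v)$ are $A_ne^{nv}$. Consequently, for every $v>0$ there is an integer $n$ with
\[
\Big|n-\frac v{2\alpha}-\frac v{2\alpha^*}\Big|\le j_0+2,\qquad|A_n|\ge ce^{-nv}.
\]
Choose $v$ so that $v/(2\alpha)+v/(2\alpha^*)=l(2j_0+5)$, for $l=1,\dots,k+1$. The resulting integers are distinct, and $nv\le Ck^2$ for each of them. \qed

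\section{Proofs of Theorems \ref{thm:extrap} and \ref{thm:interp}}
\label{app:extrap}

By reflection we may assume that $x<\pi$ in Theorem~\ref{thm:extrap}. Let $f=f_{t,x}$ and $F\in\cF_N$. In each of three cases we prove the lower bound and estimate the truncated series. Proposition~\ref{prop:key} is applied with an absolute constant $K$. Note that $2N\le k_N\le4N$.

\medskip\noindent\textbf{Case I:} $\alpha\ge\pi$, so that $\kappa=\alpha$.
By \eqref{eq:sn}, the normalizing constant satisfies
\[
Z=\int_0^\pi\gamma_{t,x}=\sum_{n\ge1\text{ odd}}\frac{2s_n}{n}e^{-\alpha(n^2-1)}\in[1,3].
\]
Take $\Phi=f$, $\lambda=\ii$ and $A_n=s_ne^{-\alpha(n^2-1)}/(2\ii Z)$. Apply Lemma~\ref{lem:type} with $j=N$ and $J_0=(0,1)$. At least $2N+1$ of the integers $1,\dots,4N+2$ have $|s_n|\ge1/2$. Thus Proposition~\ref{prop:key}(ii) applies with $b=e^{-\alpha(4N+2)^2}/12$, and it gives the lower bound.

Keeping $m=\lfloor N/2\rfloor$ sinusoids leaves an $L^1$ error of at most
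\begin{equation}
\label{eq:upspec}
2\sum_{n>m}ne^{-\alpha(n^2-1)}\le C(m+1)e^{-\alpha[(m+1)^2-1]} .
\end{equation}

\medskip
In the other two cases $\alpha<\pi$, so $\kappa=2\pi^2/t$. For real $\xi$ put $w_\xi(u)=\exp\{\xi u+u^2/(4\kappa)\}$. Expanding the squares in the image series gives
\begin{equation}
\label{eq:rescale}
w_\xi(u)\,\vartheta\Big(2\pi\xi+\frac{\pi u}{\kappa}\Big)=\sum_{n\in\ZZ}e^{-\kappa(n-\xi)^2}e^{nu}.
\end{equation}
For $|\xi|\le1/2$ and $J\subset[-1,1]$, integration by parts gives
\begin{equation}
\label{eq:mult}
\|w_\xi\mu\|_J\le\Big(\sup_J|w_\xi|+\int_J|w_\xi'|\Big)\|\mu\|_J\le C\|\mu\|_J .
\end{equation}

\medskip\noindent\textbf{Case II:} $\alpha<\pi$ and $0<x<\pi$.
Here $f=g/Z$, where $Z\le1$ is the survival probability. Since $t<2\pi$, $Z$ is bounded below by a positive constant depending only on $x$.

Put $\xi=x/(2\pi)$ and $y=\pi u/\kappa$. Then $u\in(0,1)$ implies $y\in(0,\pi)$. By \eqref{eq:rescale},
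\[
2\sqrt{\pi\kappa}\,Zw_\xi(u)f(y)\,dy=\Phi(u)\,du,\qquad
\Phi(u)=\sum_ne^{-\kappa(n+\xi)^2}e^{(n+2\xi)u}-\sum_ne^{-\kappa(n-\xi)^2}e^{nu}.
\]
Let $\mu$ be obtained from $F$ by the same transformation. By Lemma~\ref{lem:type}, it has type $(2N,k_N)$ on an interval $J\subset(0,1)$ of length at least $1/(2k_N)$. By \eqref{eq:mult}, $\|\Phi-\mu\|_J\le C\sqrt\kappa\,\|f-F\|$. The lower bound follows from Proposition~\ref{prop:key}(ii), with $\lambda=1$, $\omega=x/\pi$, the integers $|n|\le N$, and $b=e^{-\kappa(N+1)^2}$.

For the truncation, keep the indices $|n|\le m=\lfloor(N-2)/4\rfloor$ in both image sums in \eqref{eq:gh}. For each sign, the omitted arguments $y\pm x-2\pi n$ range over disjoint intervals outside $(-2\pi m,2\pi m)$. The Gaussian tail bound then gives an $L^1$ error of at most $4e^{-\kappa m^2}/Z$.

\medskip\noindent\textbf{Case III:} $\alpha<\pi$ and $x=0$.
Here $f=-\vartheta'/Z$, and since $\beta>\pi/4$,
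\[
1\ge Z=\sum_{n\in\ZZ}(-1)^ne^{-\beta n^2}\ge1-2e^{-\pi/4}>1/12 .
\]
Fix $0\le j\le N$, and apply Lemma~\ref{lem:type} with $J_0=(0,\pi/\kappa)$. On the resulting interval, let $F_1$ be the primitive of $-ZF$ that agrees with $\vartheta$ at the midpoint. Then $|\vartheta-F_1|\le\|f-F\|$ there, and $F_1$ has type $(N+j+1,k_j+1)$.

Substitute $y=\pi u/\kappa$ and multiply by $w_0\le2$. By \eqref{eq:rescale}, $\vartheta$ becomes $\Phi=\sum_ne^{-\kappa n^2}e^{nu}$. At least $N+j+2$ integers satisfy $|n|\le(N+j+2)/2$, so Proposition~\ref{prop:key}(ii) yields
\begin{equation}
\label{eq:general}
E_N(f_{t,0})\ge\exp\big\{-\tfrac14\kappa(N+j+2)^2-Ck_j^2\log k_j\big\}.
\end{equation}
The choice $j=N$ gives the lower bound.

As $n$ runs through $0,1,-1,2,\dots$, the ranges of $|y-2\pi n|$ for $y\in[0,\pi]$ are $[0,\pi],[\pi,2\pi],[2\pi,3\pi],\dots$. Therefore
\begin{equation}
\label{eq:upimage}
\int_0^\pi|f-F_{N,t}|\le\frac1Z\int_{N\pi}^\infty\frac st\,e^{-s^2/(2t)}\,ds\le12e^{-\beta N^2}.
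\end{equation}

\medskip\noindent\emph{The term $N^2\log N$.}
In all three cases we have shown that $E_N(f)\le e^{-c\kappa N^2}$ for $N\ge N_0$. This proves the upper bound when $\kappa>N$. It suffices to show, in addition, that $E_N(f)\le e^{-cN^2\log N}$ when $\kappa\le N$.

For $\delta>0$, the solutions of $\prod_{l=0}^{N-1}(\partial-l\delta)^NF=0$ belong to $\cF_N$. Fix their initial data at zero and let $\delta\to0$. By continuous dependence on the coefficients of the equation, every polynomial of degree less than $N^2$ is a uniform limit on $[0,\pi]$ of members of $\cF_N$.

Next, $|f(w)|\le\exp\{C\kappa(1+|w|^2)\}$ on $\CC$. In Case I this follows from \eqref{eq:gamma}. In Cases II and III it follows from $|\vartheta(w)|\le e^{(\operatorname{Im}w)^2/(2t)}\vartheta(\operatorname{Re}w)$ and Cauchy's estimate for $\vartheta'$. Apply Cauchy's estimates on the circle $|w|=\sqrt N\ge2\pi$. The Taylor polynomial of degree $N^2-1$ then differs from $f$ on $[0,\pi]$ by at most
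\[
2(\pi/\sqrt N)^{N^2}e^{C\kappa(1+N)}\le\exp\{-\tfrac12N^2\log N+CN^2\}.
\]
This completes the proof of Theorem~\ref{thm:extrap}.

A fixed interpolation density satisfies $|f(w)|\le e^{C(1+|w|^2)}$, so the same argument gives the upper bound in Theorem~\ref{thm:interp}. Its lower bound follows from Lemma~\ref{lem:type} with $j=N$ and Proposition~\ref{prop:fixed}. \qed

\section{Proof of Theorem \ref{thm:sharp}}
\label{app:sharp}

The upper bound in (a) is given by \eqref{eq:upspec} and \eqref{eq:upimage}. We prove the lower bound, and then (b).

Suppose first that $\alpha\ge\pi$. In Case I of Appendix~\ref{app:extrap} we now have $s_n=n$. For $\rho=N+j$, use the nonzero integers with $|n|\le\lfloor\rho/2\rfloor+1$; there are at least $\rho+1$ of them. Lemma~\ref{lem:type} and Proposition~\ref{prop:key}(ii) give
\[
E_N(f_{t,0})\ge\tfrac16\exp\big\{-\alpha[(\lfloor\rho/2\rfloor+1)^2-1]-Ck_j^2\log k_j\big\}.
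\]
With $j=0$ this is the lower bound in (a). It also shows that \eqref{eq:general} holds for $\alpha\ge\pi$.

Suppose next that $\alpha<\pi$. Passing to a primitive loses one image, so we work with the density itself. Let $\xi=0$ if $N$ is even and $\xi=1/2$ if $N$ is odd. Exactly $N+1$ integers then satisfy $|n-\xi|\le N/2$. Put $y=2\pi\xi+\pi u/\kappa$, with $u\in(0,1)$ in the first case and $u\in(-1,0)$ in the second, so that $y\in(0,\pi)$. Differentiating \eqref{eq:rescale} gives
\[
-Zw_\xi(u)f_{t,0}(y)\,dy=\Phi(u)\,du,\qquad
\Phi(u)=\sum_np_n(u)e^{-\kappa(n-\xi)^2}e^{nu},\qquad p_n(u)=n-\xi-\frac u{2\kappa}.
\]
Given $F\in\cF_N$, let $\mu$ be its image under the same transformation. By Lemma~\ref{lem:type}, $\mu$ has type $(N,4N^2)$ on an interval $J$ of length at least $1/(8N^2)$. Let $L$ be its operator, with $|L|_1=1$. By \eqref{eq:mult}, $\|\Phi-\mu\|_J\le C\|f_{t,0}-F\|$.

Put $\bar p_n=p_n$ if $n\ne\xi$, and $\bar p_n(u)=u$ if $n=\xi$. For each value of $1/\kappa$ in the closed interval $[0,1/\pi]$, the $N+1$ functions $\bar p_ne^{nu}$ with $|n-\xi|\le N/2$ are entire and linearly independent. A nonzero operator of order at most $N$ cannot annihilate all of them. By compactness in the pair $(L,1/\kappa)$,
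\[
\max_{|n-\xi|\le N/2}\big|e^{-nu}L(\bar p_ne^{nu})\big|_1\ge c'_N>0 .
\]
In $\Phi$, each of these functions has a coefficient of modulus at least $e^{-\kappa N^2/4}$. For $n=\xi$ this holds because then $N\ge2$ and $1/(2\kappa)\ge e^{-\kappa}$. Proposition~\ref{prop:key}(i) therefore applies with $b=c'_Ne^{-\kappa N^2/4}=c'_Ne^{-\beta N^2}$ and with $K$ depending only on $N$. This proves (a).

For (b), fix $\delta\in(0,1)$ and take $j=\lfloor\delta N\rfloor$ in \eqref{eq:general}. Then $k_j\le4N/\delta+1$, and so $k_j^2\log k_j=o(\kappa N^2)$. Hence
\[
\limsup\frac{-\log E_N(f_{t,0})}{\kappa N^2}\le\frac{(1+\delta)^2}4 .
\]
Let $\delta\to0$. The opposite inequality follows from the upper bound in (a), because $-\log(CN\varepsilon_N(t))\sim\kappa N^2/4$. \qed

\section{Proof of Theorem \ref{thm:alg}}
\label{app:alg}

We start with an effective form of the elimination argument of \cite{Lip,Zei}.

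\begin{lemma}
\label{lem:marginal}
Let $V=\sum_{l=1}^MR_le^{P_l}$ on $\RR^d$, where $R_l$ and $P_l$ are real polynomials with $\deg R_l\le d$ and $\deg P_l\le8$. Assume that $P_l(v)\le-\delta|v|^2$ for some $\delta>0$. Then the marginal $\mu(y)=\int V(y,v')\,dv'$ has type $(k,k)$ on $\RR$, with $k=(d+1)M8^d$.
\end{lemma}

\begin{proof}
There are $\binom{k+d+1}{d+1}$ operators $y^i\partial_y^j\partial_{v'}^{\mathbf b}$ with $i+j+|\mathbf b|\le k$. Each maps $R_le^{P_l}$ to $e^{P_l}$ times a polynomial of degree at most $7k+d\le8k$. Their images of $V$ thus lie in a space of dimension at most
\[
M\binom{8k+d}{d}\le M8^d\binom{k+d}{d}<\binom{k+d+1}{d+1}.
\]
Hence $\sum_{\mathbf b}\partial_{v'}^{\mathbf b}L_{\mathbf b}V=0$ for some operators $L_{\mathbf b}$ in $y$ and $\partial_y$, of total degree at most $k$ and not all zero. Choose $\mathbf b_0$ with $L_{\mathbf b_0}\ne0$ and $|\mathbf b_0|$ minimal. Multiply the relation by $(v')^{\mathbf b_0}$ and integrate by parts in $v'$; this is legitimate because $V$ is a Schwartz function. Every term with $\mathbf b\ne\mathbf b_0$ vanishes, and we are left with $L_{\mathbf b_0}\mu=0$.
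\end{proof}

We also note that a weak limit of finite measures of type $(k,k)$ on $\RR$ has type $(k,k)$. Indeed, the operators, normalized by $|L|_1=1$, have a convergent subsequence, and one can pass to the limit against each test function.

\begin{proof}[Proof of part (a)]
Let $\mu_n=\PP(Y\in\cdot\,,\ \tau\le n)$. We show that $\mu_n$ has type $(k,k)$ for some $2\le k\le e^{Cn}$. Proposition~\ref{prop:fixed} then gives the first assertion. The second follows because, for an exact sampler, $f-\mu_n$ is a positive measure of mass $\PP(\tau>n)$.

Cut the tree after $n$ steps and discard unfinished runs. Produce each exponential variate as $(\sZ_1^2+\sZ_2^2)/2$ from two normal variates, and each uniform variate as $\sE_1/(\sE_1+\sE_2)$ from two exponential variates. Replace divisions by reciprocals and products. Insert sign tests so that reciprocals and square roots are applied only to positive numbers. The new tree has depth at most $m\le Cn$ and at most $2^m$ output leaves, and it produces the same measure $\mu_n$.

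We now perturb every step. Let $\sZ_1,\dots,\sZ_m$ be independent standard normal variates, let $\sigma>0$, and let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. Step $j$ creates a value $v_j$ as in the table. There $v_i$ is the argument of the step, and $\chi$ is the polynomial of degree at most two in earlier values that the step computes.
\[
\begin{array}{lll}
\text{step}&v_j&\text{conditional density of }v_j\\ \hline
\text{normal draw}&\sZ_j&\varphi_1(v_j)\\
\text{constant},\ +,\ -,\ \times,\ \text{output}&\chi+\sigma\sZ_j&\varphi_\sigma(v_j-\chi)\\
\text{reciprocal}&(1+\sigma\sZ_j)/v_i&v_i\,\varphi_\sigma(v_iv_j-1)\mathbf 1\{v_i>0\}\\
\text{square root}&\sqrt{v_i+\sigma\sZ_j}&2v_j\,\varphi_\sigma(v_j^2-v_i)\mathbf 1\{v_j>0\}\\
\text{test}&v_i-\sqrt\sigma+\sigma\sZ_j&\varphi_\sigma(v_j-v_i+\sqrt\sigma)
\end{array}
\]
A test branches on the sign of $v_j$, and that value is not used again. A run is discarded if it requests the reciprocal or the square root of a nonpositive number. Let $\mu_{n,\sigma}$ be the resulting output measure.

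For almost every $(\sZ_1,\dots,\sZ_m)$, the perturbed run follows the unperturbed path once $\sigma$ is small. To see this, argue by induction along that path. The operations are smooth at their arguments, so all values other than test values are perturbed by $O(\sigma)$. At a test, the perturbed $v_j$ is therefore eventually positive if the unperturbed $v_i$ is positive. It is eventually negative if the unperturbed $v_i$ is zero or negative, because of the term $-\sqrt\sigma$. It follows that $\mu_{n,\sigma}\to\mu_n$ weakly as $\sigma\to0$.

Fix $\sigma$ and an output leaf. On the event of reaching that leaf, the joint density of the values is a constant multiple of three factors: a monomial of degree at most $m$; the exponential of a nonpositive polynomial of degree at most four; and an indicator prescribing the signs of some coordinates. The output coordinate is unconstrained. Remove each sign constraint by using
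\[
\int_0^\infty\phi(\pm v)\,dv=\frac1\pi\int_{\RR^2}\phi\big(\pm(w_1^2+w_2^2)\big)\,dw_1\,dw_2 .
\]
Then add independent normal coordinates until the dimension is $d=2m$, and list the output coordinate first.

Summing over leaves shows that $\mu_{n,\sigma}$ is the first marginal of an integrable function $\sum_{l\le2^m}R_le^{P_l}$, with $\deg R_l\le d$, $\deg P_l\le8$ and $P_l\le0$. Multiply this function by $e^{-\delta|v|^2}$ and apply Lemma~\ref{lem:marginal}. Letting $\delta\to0$ and then $\sigma\to0$, we conclude that $\mu_n$ has type $(k,k)$ with $k=(2m+1)2^m8^{2m}\le e^{Cn}$.
\end{proof}

\begin{proof}[Proof of part (b)]
Let $\gamma$ be one of the factors $\gamma_{t,x}$ or $\gamma_{T-t,z}$; we write the argument for the first. The symbols $\sE_i$ denote independent standard exponential variates.

\medskip\noindent\emph{Step 1: positivity.}
The function $r_\gamma(y)=\gamma(y)/(y(\pi-y))$ extends to a continuous positive function on $[0,\pi]$. Indeed, by Jacobi's product formula \cite[Section 20.5]{NIST}, $\vartheta(y)$ is a positive multiple of
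\[
\prod_{n\ge1}\big(1+2e^{-\alpha(2n-1)}\cos y+e^{-2\alpha(2n-1)}\big).
\]
Thus $\vartheta$ is a function of $\cos y$ with strictly positive derivative. It follows from \eqref{eq:gh} that $h(y)/\sin y$ is positive on $[0,\pi]$ and that $g$ is positive on $(0,\pi)$. The derivatives of $g$ at $0$ and $\pi$ are nonzero multiples of $\vartheta'(x)$ and $\vartheta'(\pi-x)$, so these zeros are simple.

\medskip\noindent\emph{Step 2: a bounded unbiased estimator of $\gamma'''$.}
For $y\in[0,\pi]$, the number $\gamma'''(y)$ is a sum of at most two series
\begin{equation}
\label{eq:series}
\sum_{n\in\ZZ}P(u+2\pi n)e^{-(u+2\pi n)^2/(2t)},
\end{equation}
where $P$ is a fixed polynomial and $u=y\pm x\in[-2\pi,2\pi]$. Let $M=\lfloor\sE_1/\log2\rfloor-\lfloor\sE_2/\log2\rfloor$, so that $\PP(M=n)=2^{-|n|}/3$. Choose a constant $D$ so large that
\[
\Lambda=\frac{(u+2\pi M)^2}{2t}-|M|\log4+D
\]
is nonnegative for all values of $u$ and $M$. Then
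\[
3e^D2^{-|M|}P(u+2\pi M)\,\mathbf 1\{\sE_3>\Lambda\}
\]
is uniformly bounded and has expectation \eqref{eq:series}. The integer parts are found by doubling and bisection, and $2^{-|M|}$ by repeated squaring. This takes $O(\log(2+\sE_1+\sE_2))$ steps.

\medskip\noindent\emph{Step 3: a positive estimator.}
Store the values of $r_\gamma$ on a finite grid, and let $y_0$ be the grid point nearest to $y$. Since $\gamma(0)=\gamma(\pi)=0$, we have $r_\gamma(y)=-\gamma[0,y,\pi]$ in the notation of divided differences. The Hermite--Genocchi formula gives
\[
r_\gamma(y)=r_\gamma(y_0)-(y-y_0)\,\gamma[0,y_0,y,\pi]
=r_\gamma(y_0)-\frac{y-y_0}6\,\EE\,\gamma'''\Big(\frac{y_0\sE_5+y\sE_6+\pi\sE_7}{\sE_4+\sE_5+\sE_6+\sE_7}\Big).
\]
Draw the random argument and replace $\gamma'''$ by the estimator of Step 2. The result is an unbiased estimator of $r_\gamma(y)$. If the grid is fine enough, Step 1 shows that it lies between two positive constants.

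Take $q(y)\propto y(\pi-y)$ for extrapolation and $q(y)\propto y^2(\pi-y)^2$ for interpolation. These are the densities of $\pi$ times the median of three and of five uniform variates. The ratio $r=f/q$ is a constant times one or two factors $r_\gamma$. Multiplying independent estimators gives an unbiased $\hat r(y)\in[2c_0,C_0]$. Since $\int qr=1$, we have $c_0\le1/2$.

\medskip\noindent\emph{Step 4: exactness and cost.}
A round of Algorithm~\ref{alg:ac} produces an accepted value with sub-density $p\,q(r-c_0)/(1-c_0)$, whose mass is $p$. All $l$ rounds fail with probability $(1-p)^l=c_0$. The output density is therefore
\[
(1-c_0)\,\frac{q(r-c_0)}{1-c_0}+c_0q=f .
\]
Finally, $\tau\le C\log(2+\sE^*)$, where $\sE^*$ is the maximum of a fixed number of exponential variates. Hence $\PP(\tau>n)\le C\exp\{-e^{n/C}\}$, which proves (b).
\end{proof}

\end{document}
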